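\documentclass[fleqn,final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{p1}{Proposition 1}
\newtheorem*{p2}{Proposition 2}
\newtheorem*{p3a}{Proposition 3a}
\newtheorem*{p3b}{Proposition 3b}
\newtheorem*{p4}{Proposition 4}

\begin{document}
\begin{frontmatter}
\title{Reverse and distribution-dependent Dvoretzky-Kiefer-Wolfowitz-Massart type inequalities for the two sample Kolmogorov-Smirnov distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Underwood and Paillusson bounded the error of the two sample Kolmogorov-Smirnov distance $d(F_n,G_m)$ as an estimate of $d(F,G)$, and reported that the convergence appears to be faster when $F\neq G$.
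We determine how much faster it can be, for independent samples from continuous distributions.
For $n=m$, the smallest probability of an error above $z$, among all pairs with $d(F,G)\leq 1/2$, is $\exp[-(2^{-2/3}+o(1))nz^{4/3}]$ as $z\to0$ and $nz^{4/3}\to\infty$.
For arbitrary sample sizes and $z\leq1/10$, we bound this probability from above and below at each individual pair.
We also construct a confidence interval for $d(F,G)$ that is, at every pair, as short as any other valid interval, up to a constant factor in the sample sizes (for levels of at least 90\% and lengths of at most $1/10$).
\end{abstract}
\end{frontmatter}

\section{Introduction}
Take two independent samples, $X_1,\dots,X_n$ i.i.d.\ from a continuous distribution function $F$ and $Y_1,\dots,Y_m$ i.i.d.\ from a continuous distribution function $G$, with empirical distribution functions $F_n$ and $G_m$.
Write $d(F,G):=\sup_x|F(x)-G(x)|$ for the Kolmogorov-Smirnov (KS) distance, and put $\delta:=d(F,G)$, $\hat\delta:=d(F_n,G_m)$ and $N:=nm/(n+m)$.
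\citet{UP} bounded $\Prob[|\hat\delta-\delta|>z]$ by a function of $n$, $m$ and $z$ alone.
They closed by reporting numerical signs that the convergence quickens when $\delta>0$, and by asking what follows for significance testing once the hypothesis $\delta=0$ is dropped.
A bound that is the same for all pairs $(F,G)$ cannot register such a quickening.

In this paper we find how far the quickening can go, where it occurs, and how much of it can be used for inference.
For $n=m$, $\delta\leq1/2$ and small $z$, the exponent $nz^2$ of their bound can rise to $2^{-2/3}nz^{4/3}$, at a pair depending on $z$, and asymptotically no further [Proposition 1].
At any given pair, the error probability is bounded on both sides by an explicit sum over dyadic scales, up to constants and an additive term $e^{-Nz}$ [Proposition 2].
The same sum determines, up to a constant factor in the sample sizes, how short any confidence interval of level at least 90\% can be at that pair [Propositions 3a and 3b].
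These three results concern errors and lengths of at most $1/10$.
Finally, an example shows that comparing the pair with one alternative at a time can underestimate the shortest length by a factor $n^{1/4-o(1)}$ [Proposition 4].

\section{Known rates of convergence}
The inequality of \citet{DKW}, with the constant of \citet{M90}, is $\Prob[d(F_n,F)>z]\leq2e^{-2nz^2}$.
For two samples with $F=G$ and $n=m$, \citet[Thm.~1(a)]{WD} showed that, for all $n$ and all $z>0$,
\begin{align}\label{WD}
\Prob[d(F_n,G_n)\geq z]\ \leq\ e\cdot e^{-nz^2}.
\end{align}
\citet{UP} allow $F\neq G$. For $n=m$ and large $\sqrt n z$, the better of their two bounds reads
\begin{align}\label{UP}
\Prob\big[|\hat\delta-\delta|>z\big]\ \leq\ (1+o(1))\sqrt{4\pi n}\,z\,e^{-nz^2}.
\end{align}
Time-uniform bounds, also with widths that do not depend on the pair, were given by \citet{MR}.

The dependence on the pair has been studied in the limit.
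For fixed $F\neq G$ and comparable sample sizes, \citet{R73} showed that $\sqrt N(\hat\delta-\delta)$ converges to the supremum of a Gaussian process over the set where $|F-G|=\delta$.
The work closest to ours is that of \citet{AE}, on the one-sided distance.
They gave asymptotically valid tests and confidence bounds, and found the range of the variance of this process for a given $\delta$.
For $n=m$ its least value is $\delta(1-\delta)/2$.
This vanishes as $\delta\to0$, although the limit law at $\delta=0$ is non-degenerate.
The limits are therefore not uniform, and they do not say how small the error can be at a given sample size.

Variance-dependent bounds on $F_n-F$ are due to \citet{BM}, \citet{BV} and \citet{Reeve}, and our Lemma~\ref{band} is of this kind.
\citet{BV} also found the order of the expected maximal deviation for each product of Bernoulli laws.
We take from \citet{CLX} the idea of judging a confidence interval at each distribution against the best valid competitor there.
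Lower bounds for that purpose usually come from two-point comparisons \citep{DL,CL}, which \citet{CV} showed to be unattainable in some location problems.
Ours use the $\chi^2$ method for mixtures of alternatives \citep{IS}; see \citet{KR} for local lower bounds in the related problem of locating the smallest of finitely many means.

\section{Best possible convergence of $d(F_n,G_m)$ to $d(F,G)$}
Proposition 1 is a reverse inequality, together with an example that attains it.
Some restriction on $\delta$ is needed, since $\hat\delta=\delta=1$ almost surely when one distribution lies wholly to the left of the other.
We write $\Phi$ for the standard normal distribution function.

\begin{p1}
Let $n=m$ and $z>0$, and suppose that $w:=z+2/n\leq1/10$. Every continuous pair with $\delta\leq1/2$ satisfies
\begin{align}\label{reverse}
\Prob\big[\hat\delta-\delta>z\big]\ \geq\ 1-\Phi\Big(\sqrt{2n}\,\big(2^{-1/3}w^{2/3}+2w\big)\Big).
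\end{align}
There is a continuous pair with $\delta\leq1/2$, depending only on $z$, for which
\begin{align}\label{attain}
\Prob\big[|\hat\delta-\delta|>z\big]\ \leq\ (2+e)\exp\big(-2^{-2/3}nz^{4/3}\big).
\end{align}
Consequently, as $z\to0$ and $nz^{4/3}\to\infty$,
\begin{align*}
\inf_{d(F,G)\leq1/2}\Prob\big[|\hat\delta-\delta|>z\big]=\exp\big[-(2^{-2/3}+o(1))\,nz^{4/3}\big].
\end{align*}
\end{p1}

\begin{proof}
Write $H(q,p):=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$.
\citet{ZS} proved that $\Prob[\Bin(n,p)\geq k]\geq1-\Phi(\sqrt{2nH(k/n,p)})$ for $0<p<1$ and integers $k$ with $np<k<n$.
As $\partial_q^2H=1/(q(1-q))$, it follows that
\begin{align}\label{ZS}
\Prob[\Bin(n,p)\geq k]\ \geq\ 1-\Phi\Big(\frac{k-np}{\sqrt{nv}}\Big),\qquad v:=\min_{p\leq s\leq k/n}s(1-s).
\end{align}
Put $h:=2^{-1/3}w^{2/3}$, so that $w^2=2h^3$ and $h^2\leq w\leq h<1/5$.
Let $k:=\lceil n(\delta+z)\rceil+1$, which is less than $n(\delta+w)$.
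For any $x$, the count $T(x):=nF_n(x)+n(1-G_n(x))$ satisfies $\hat\delta\geq T(x)/n-1$.
It is therefore enough to bound $\Prob[T(x)\geq n+k]$ from below at one point.
We may exchange $F$ and $G$ to arrange that $F(x)\geq G(x)$ there.

Suppose that $\delta\leq h$, and choose $x$ with $F(x)+G(x)=1$.
Then $T(x)\sim\Bin(2n,F(x))$ with $F(x)\geq1/2$.
Put $y:=k/n\leq h+w\leq2h$.
By Eq.~\eqref{ZS}, $\Prob[\Bin(2n,1/2)\geq n+k]\geq1-\Phi(\sqrt{2n}\,y/\sqrt{1-y^2})$.
Eq.~\eqref{reverse} follows, because $y/\sqrt{1-y^2}\leq y+y^3$ and $y^3\leq4w^2\leq w$.

Suppose instead that $h<\delta\leq1/2$, and choose $x$ with $F(x)-G(x)=\delta$.
We use an argument of \citet{H56} and \citet{G75}.
The count $T=T(x)$ is a sum of $n$ pairs of independent Bernoulli variables with parameters $p_1=F(x)$ and $p_2=1-G(x)$.
Here $p_1+p_2=1+\delta$ and $p_1p_2=\delta+(1-p_1)(1-p_2)\geq\delta$.
If $T'$ omits one pair and $r:=n+k$, then
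\begin{align*}
\Prob[T\geq r]=\Prob[T'\geq r]+(1+\delta)\Prob[T'=r-1]+p_1p_2\big(\Prob[T'=r-2]-\Prob[T'=r-1]\big).
\end{align*}
A sum of independent Bernoulli variables is unimodal, and its modes differ from its mean by less than 1 \citep{D64}.
Since $r-2\geq(n-1)(1+\delta)=\mathrm{E}\,T'$, the last bracket is non-negative.
Replacing $(p_1,p_2)$ by $(1,\delta)$, one pair at a time, therefore gives $\Prob[T\geq n+k]\geq\Prob[\Bin(n,\delta)\geq k]$.
Now apply Eq.~\eqref{ZS}, where $v\geq h(1-h)$ because $h<\delta<k/n\leq3/5$.
The argument of $\Phi$ is at most
\begin{align*}
\frac{\sqrt n\,w}{\sqrt{h(1-h)}}=\frac{\sqrt{2n}\,h}{\sqrt{1-h}}\leq\sqrt{2n}\,(h+h^2)\leq\sqrt{2n}\,(h+w),
\end{align*}
which proves Eq.~\eqref{reverse}.

For the example, consider the pair
\begin{align}\label{pair}
F\ \text{uniform on }[-\delta,0]\cup[\delta,1],\qquad G\ \text{uniform on }[0,1],
\end{align}
whose distance is $\delta$.
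Take two independent uniform samples on $[0,1]$, with empirical distribution functions $U_n$ and $V_n$.
Moving the points of the first sample that lie in $[0,\delta]$ to the left by $\delta$ gives samples from $F$ and $G$.
The function $F_n-G_n$ rises from $0$ to $U_n(\delta)$ on $[-\delta,0]$, falls on $[0,\delta]$, and equals $U_n-V_n$ from $\delta$ onwards.
Hence
\begin{align*}
U_n(\delta)\ \leq\ \hat\delta\ \leq\ \max\{U_n(\delta),\,d(U_n,V_n)\}.
\end{align*}
Let $h_0:=2^{-1/3}z^{2/3}$ and choose $\delta:=h_0-z/3\in(0,1/2)$.
Bernstein's inequality gives $\Prob[|U_n(\delta)-\delta|>z]\leq2e^{-nz^2/(2h_0)}=2e^{-nh_0^2}$.
Eq.~\eqref{WD} gives $\Prob[d(U_n,V_n)>\delta+z]\leq e\cdot e^{-nh_0^2}$.
Adding these proves Eq.~\eqref{attain}.
The last assertion follows because $w/z\to1$ and $\log(1-\Phi(y))\sim-y^2/2$ as $y\to\infty$.
\end{proof}

At a fixed confidence level, the error can thus fall from order $n^{-1/2}$ to order $n^{-3/4}$, and no lower.
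The pairs that achieve this change with $n$, as the limit theorem of \citet{R73} requires.
We now turn to an arbitrary pair and arbitrary sample sizes.

\begin{notation}\label{not1}
Let $F,G$ be any distribution functions, not necessarily continuous, and let $z>0$. The \emph{slack}
\begin{align*}
g_z(x):=z+d(F,G)-|F(x)-G(x)|
\end{align*}
is the amount by which $|F-G|$ must grow at $x$ for the distance to grow by $z$. Its infimum is $z$.
Put $t_j:=2^{-j}$, and let $J$ be the least integer $j\geq2$ with $t_j\leq z$.
For $2\leq j\leq J$ define the \emph{shell} $S_j(F):=\{x:t_j\leq\min(F(x),1-F(x))\leq2t_j\}$, and, with $\inf\emptyset=\infty$,
\begin{align*}
a_j:=\min\Big\{t_j,\inf_{S_j(F)}g_z\Big\},\qquad b_j:=\min\Big\{t_j,\inf_{S_j(G)}g_z\Big\}.
\end{align*}
For $\lambda>0$ let
\begin{align}\label{Psi}
\Psi_\lambda(z):=\sum_{j=2}^J\Big[\exp\big(-\lambda na_j^2/t_j\big)+\exp\big(-\lambda mb_j^2/t_j\big)\Big],
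\end{align}
and write $\hat\Psi_\lambda(z)$ for the same quantity computed from $(F_n,G_m)$.
Note that $a_j,b_j\geq\min(t_j,z)$, and so $a_J=b_J=t_J$.
The function $\Psi_\lambda(z)$ is non-increasing in $\lambda$ and in $z$, and $\Psi_{k\lambda}\leq\Psi_\lambda^k$ for $k\geq1$.
Multiplying $n$ and $m$ by a constant has the same effect as multiplying $\lambda$ by it.
We fix $c_0:=2^{-12}$, $c_1:=2^{-20}$ and $C_0:=2^{14}$.
\end{notation}

\begin{p2}
For all continuous $F,G$, all $n,m$ and $0<z\leq1/10$,
\begin{align}\label{two}
\tfrac1{96}\min\{1,\Psi_{128}(z)\}-e^{-Nz}\ \leq\ \Prob\big[|\hat\delta-\delta|>z\big]\ \leq\ 4\Psi_{c_0}(z).
\end{align}
\end{p2}

The term $e^{-Nz}$ cannot simply be dropped, again because the error vanishes when $\delta=1$.
Propositions 3a and 3b show that the upper bound can be used without knowing the pair, and that no other method does essentially better.
Fix $0<\alpha\leq1/10$.
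We call a (possibly randomised) interval $I$ computed from the two samples \emph{valid} if $\Prob[d(F,G)\in I]\geq1-\alpha$ for all continuous $F,G$.
Its length is denoted $|I|$.

\begin{p3a}
Let $\hat z:=\inf\{z>0:12\hat\Psi_{c_0/8}(z)\leq\alpha\}$. The interval $\hat I:=[\hat\delta-\hat z/2,\,\hat\delta+\hat z/2]$ is valid.
For every continuous pair and every $z>0$ with $\Psi_{c_1}(z)\leq\alpha$, it satisfies $\Prob[|\hat I|\leq z]\geq1-\alpha$.
\end{p3a}

\begin{p3b}
Let $I$ be any valid interval and let $0<z\leq1/10$.
If $\Prob[|I|\leq z]\geq1/2$ at a continuous pair $(F,G)$, then $\Psi_{C_0}(z)\leq\alpha$ at that pair.
\end{p3b}

Put $K:=C_0/c_1$.
Suppose that some valid interval, even one designed for the pair $(F,G)$, has median length at most $z\leq1/10$ at that pair with sample sizes $(n,m)$.
Then $\hat I$ has length at most $z$ there, with probability at least $1-\alpha$, with sample sizes $(Kn,Km)$.
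The proofs rest on three lemmas.

\begin{lemma}\label{band}
Let $F,G$ be continuous and $z>0$. With probability at least $1-4\Psi_{c_0}(z)$, both $|F_n-F|\leq g_z/16$ and $|G_m-G|\leq g_z/16$ hold everywhere.
\end{lemma}
\begin{proof}
For a uniform sample, $(U_n(s)-s)/(1-s)$ is a martingale in $s\in[0,1)$.
Apply Doob's inequality to its exponentials, and then Bernstein's bound on the moment generating function of $U_n(t)$.
For $t\leq1/2$, $a>0$ and either sign, this gives
\begin{align*}
\Prob\Big[\sup_{s\leq t}\pm(U_n(s)-s)>a\Big]\ \leq\ \exp\Big(-\frac{na^2(1-t)}{2(t+a/3)}\Big)\ \leq\ \exp\Big(-\frac{na^2}{4(t+a/3)}\Big).
\end{align*}
By symmetry the same holds for $s\geq1-t$.
Taking $t=2t_j$ and $a=a_j/16\leq t_j/16$, we find that $|F_n-F|$ exceeds $a_j/16$ somewhere on $\{\min(F,1-F)\leq2t_j\}$ with probability at most $4\exp(-c_0na_j^2/t_j)$.
Every $x$ either lies in a shell $S_j(F)$, where $g_z\geq a_j$, or has $\min(F(x),1-F(x))<t_J$, where $g_z\geq z\geq a_J$.
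Now sum over $j$, and argue in the same way for $G$.
\end{proof}

\begin{lemma}\label{stable}
Let $(F,G)$ and $(F',G')$ be any pairs of distribution functions, with primes marking the quantities that belong to the second.
Suppose that $|F'-F|\leq g_z/8$ and $|G'-G|\leq g_z/8$ everywhere. Then, for all $\lambda>0$,
\begin{align*}
|\delta'-\delta|\leq z/4,\qquad\Psi'_{8\lambda}(z)\leq3\Psi_\lambda(z),\qquad\Psi_{8\lambda}(z)\leq3\Psi'_\lambda(z).
\end{align*}
\end{lemma}
\begin{proof}
Write $g=g_z$ and $g'=g'_z$.
The function $|F'-G'|$ is within $g/4$ of $|F-G|=z+\delta-g$, so it lies between $z+\delta-5g/4$ and $z+\delta-3g/4$.
As $\inf g=z$, taking suprema gives $|\delta'-\delta|\leq z/4$.
Hence $|g'-g|\leq z/4+g/4\leq g/2$, and so
\begin{align*}
g'\geq g/2,\qquad g\geq g'/2,\qquad|F'-F|,\ |G'-G|\ \leq\ \min(g,g')/4.
\end{align*}
These relations are symmetric in the two pairs, so it is enough to bound $\Psi'$.

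Let $j<J$ and $x\in S_j(F')$.
If $g'(x)<t_j$, then $|F'(x)-F(x)|<t_j/4$.
So $x\in S_i(F)$ for some $i\in\{2,\dots,J\}$ with $|i-j|\leq1$, and $g'(x)\geq g(x)/2\geq a_i/2$.
Since also $t_j\geq a_j$, we obtain $a_j'\geq\frac12\min_ia_i$, the minimum being over these indices $i$.
This also holds for $j=J$, where $a'_J=a_J$.
As $t_j\leq2t_i$, it follows that $8a_j'^2/t_j\geq\min_ia_i^2/t_i$.
Thus each term of $\Psi'_{8\lambda}$ belonging to $F'$ is at most the sum of three neighbouring terms of $\Psi_\lambda$.
The same is true for $G'$, and summing completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition 3a]
Fix a continuous pair and let $z_0:=\inf\{z:4\Psi_{c_0}(z)\leq\alpha\}$.
This is positive, because the terms with $j=J$ tend to 1 as $z\to0$.
For $z\geq1/4$, the value of $\Psi_\lambda(z)$ depends neither on $z$ nor on the pair.
So if $z_0=\infty$ then $\hat z=\infty$, and $\hat I$ covers $\delta$.

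Otherwise put $z:=3z_0/2$.
The event of Lemma~\ref{band} then has probability at least $1-\alpha$.
Since $g_z/16\leq g_{z/2}/8$, on this event we may apply Lemma~\ref{stable} at level $z/2<z_0$ with $(F',G')=(F_n,G_m)$.
It gives $|\hat\delta-\delta|\leq z/8$ and
\begin{align*}
\alpha\ <\ 4\Psi_{c_0}(z/2)\ \leq\ 12\hat\Psi_{c_0/8}(z/2).
\end{align*}
Therefore $\hat z\geq z/2$ and $\delta\in\hat I$, which proves validity.

Now let $z$ be any number with $\Psi_{c_1}(z)\leq\alpha$.
Then $\Psi_{c_0/64}(z)\leq\alpha^4\leq\alpha/36$, and the event of Lemma~\ref{band} again has probability at least $1-\alpha$.
On it, Lemma~\ref{stable} gives $12\hat\Psi_{c_0/8}(z)\leq36\Psi_{c_0/64}(z)\leq\alpha$, so that $|\hat I|=\hat z\leq z$.
\end{proof}

\begin{notation}
Let $z\leq1/10$, so that $t_J>z/2$.
Call a term of Eq.~\eqref{Psi} \emph{active} if its $a_j$ (or $b_j$) is less than $t_j/8$.
We index the active terms by $\iota$, write them as $e^{-\lambda r_\iota}$, and denote their sum by $\Psi^*_\lambda$.
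An inactive term of index $j$ is at most $q^{2^{J-j}}$, where $q:=e^{-\lambda Nz/128}$. Hence
\begin{align}\label{inactive}
\Psi_\lambda(z)\ \leq\ \Psi^*_\lambda+4q\qquad\text{whenever }q\leq1/2.
\end{align}
Finally, let $\Sigma:=\Psi^*_{16}$, and let $P$ be the joint law of the two samples under $(F,G)$.
\end{notation}

\begin{lemma}\label{alternatives}
Let $F,G$ be continuous and $0<z\leq1/10$, and suppose that $\Sigma>0$.
For each active $\iota$ there is a continuous pair, at KS-distance at least $\delta+3z/2$, whose sampling law $P_\iota$ satisfies
\begin{align}\label{single}
P(A)^2\ \leq\ e^{32r_\iota}P_\iota(A)\qquad\text{for every event }A.
\end{align}
Moreover, some mixture $Q$ of the laws $P_\iota$ has a density $L=\mathrm dQ/\mathrm dP$ with $\Var_P(L)\leq5/\Sigma$.
\end{lemma}
\begin{proof}
Consider an active term of index $j$ belonging to $F$; those belonging to $G$ are treated in the same way.
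Here $a_j=\inf_{S_j(F)}g_z\geq z$, so we may choose $x\in S_j(F)$ with $g_z(x)\leq3a_j/2$.
Let $u:=F(x)$, and let $\sigma=\pm1$ be such that $\sigma(F(x)-G(x))\geq0$. On $[0,1]$ define
\begin{align*}
f_j:=\sigma\,\frac{4a_j}{t_j}\Big(\mathbf 1_{(u-t_j/2,\,u]}-\mathbf 1_{(u,\,u+t_j/2]}\Big).
\end{align*}
Then $|f_j|\leq1/2$, $\int f_j=0$ and $n\int f_j^2=16na_j^2/t_j=16r_\iota$.
Keep $G$, and replace $F$ by the distribution with density $1+f_j\circ F$ with respect to $F$.
This changes $F(x)$ by $2\sigma a_j$, so the new distance is at least
\begin{align*}
\delta+z-g_z(x)+2a_j\ \geq\ \delta+3z/2.
\end{align*}
The second moment of $\mathrm dP/\mathrm dP_\iota$ under $P_\iota$ is $\big(\int(1+f_j)^{-1}\big)^n\leq\big(1+2\int f_j^2\big)^n\leq e^{32r_\iota}$.
Eq.~\eqref{single} follows by the Cauchy-Schwarz inequality.

Let $L_\iota:=\mathrm dP_\iota/\mathrm dP$, so that $\Var_P(L_\iota)=(1+\int f_j^2)^n-1\leq e^{16r_\iota}$.
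Densities that perturb different samples are independent.
Two that perturb $F$, with indices $i$ and $j$, have covariance $(1+\int f_if_j)^n-1$.
This is zero if $|i-j|\geq3$, because $f_j$ is supported where $t_j/2\leq\min(s,1-s)\leq5t_j/2$.
So each $L_\iota$ is correlated with at most five of the densities, itself included.
With the weights $w_\iota:=e^{-16r_\iota}/\Sigma$ and $L:=\sum w_\iota L_\iota$, we obtain
\begin{align*}
\Var_P(L)\ \leq\ 5\sum_\iota w_\iota^2e^{16r_\iota}\ =\ 5/\Sigma.
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition 2]
The upper bound follows from Lemma~\ref{band} and the first assertion of Lemma~\ref{stable}.
For the lower bound we may assume that $Nz\geq2$, since otherwise the left hand side of Eq.~\eqref{two} is negative.
Let $B$ be the event $\hat\delta>\delta+z$, and suppose first that $\Sigma>0$.

For each pair in Lemma~\ref{alternatives}, consider a point where its distance is attained.
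The median of a binomial variable differs from its mean by less than 1 \citep{KB}.
So, with $P_\iota$-probability at least $1/4$, the value of $|F_n-G_m|$ at that point exceeds $\delta+3z/2-1/n-1/m\geq\delta+z$.
Thus $Q(B)\geq1/4$.
The Cauchy-Schwarz inequality gives $Q(B)^2\leq P(B)(1+5/\Sigma)$, and hence
\begin{align*}
P(B)\ \geq\ \frac{\Sigma}{16(\Sigma+5)}\ \geq\ \frac{\min(1,\Sigma)}{96}.
\end{align*}
This is trivially true when $\Sigma=0$.
Finally, $\Sigma\geq\Psi^*_{128}\geq\Psi_{128}(z)-4e^{-Nz}$ by Eq.~\eqref{inactive}.
\end{proof}

\begin{proof}[Proof of Proposition 3b]
Let $A$ be the event that $\delta\in I$ and $|I|\leq z$, and put $\ell:=\log(1/\alpha)$.
Then $P(A)\geq2/5$.
By validity, $A$ has probability at most $\alpha$ under any continuous pair whose distance differs from $\delta$ by more than $z$.

We first bound the active terms, if there are any.
Eq.~\eqref{single} gives $e^{32r_\iota}\geq4/(25\alpha)\geq\alpha^{-1/5}$, so $r_\iota\geq\ell/160$ for every $\iota$.
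Also
\begin{align*}
\tfrac3{10}\ \leq\ P(A)-Q(A)\ =\ -\mathrm{Cov}_P(\mathbf 1_A,L)\ \leq\ \tfrac12\sqrt{5/\Sigma},
\end{align*}
so $\Sigma\leq14$.
Therefore $\Psi^*_{C_0}\leq14\alpha^{(C_0-16)/160}\leq14\alpha^3$.

For the inactive terms we need a lower bound on $Nz$.
Put $\eta:=5z\leq1/2$.
For $\theta\in[0,1]$, let $W$ spread mass $\theta$ uniformly on $[-R-1,-R]$ and mass $1-\theta$ uniformly on $[R,R+1]$, and let $F':=(1-\eta)F+\eta W$.
As $R\to\infty$,
\begin{align*}
d(F',G)\ \to\ D(\theta):=\sup_x\big|F(x)-G(x)+\eta(\theta-F(x))\big|.
\end{align*}
Indeed, the two expressions agree on $[-R,R]$, and outside it $|F'-G|\leq\eta\max(\theta,1-\theta)+o(1)\leq D(\theta)+o(1)$.
Now $\max\{D(0),D(1)\}=D(1/2)+\eta/2$.
So one of $D(0)$, $D(1/2)$ and $D(1)$ differs from $\delta$ by at least $\eta/4>z$.
For that $\theta$ and large $R$, the event $A$ has probability at most $\alpha$ under $(F',G)$.
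The sampling law of $(F',G)$ is at least $(1-\eta)^nP$, so $\alpha\geq\frac25e^{-2\eta n}$.
This gives $e^{10nz}\geq\alpha^{-1/2}$, that is, $nz\geq\ell/20$.
By symmetry $mz\geq\ell/20$, and so $Nz\geq\ell/40$.

In Eq.~\eqref{inactive} with $\lambda=C_0$ we thus have $q\leq\alpha^3$.
Hence $\Psi_{C_0}(z)\leq18\alpha^3\leq\alpha$.
\end{proof}

As a consequence, the barrier $n^{-3/4}$ of Proposition 1 applies to every valid interval, and has a counterpart for unequal sample sizes.

\begin{corollary}\label{shortest}
There are absolute constants $c,C>0$ with the following property.
Let $m\leq n$, $\alpha\leq1/10$ and $\ell:=\log(1/\alpha)\leq cm$, and put
\begin{align*}
z_*:=\ell^{3/4}n^{-1/2}m^{-1/4}+\ell/m.
\end{align*}
Every valid interval has $\Prob[|I|\leq cz_*]<1/2$ at every continuous pair with $\delta\leq1/2$.
At some such pair, $\Prob[|\hat I|\leq Cz_*]\geq1-\alpha$.
\end{corollary}
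\begin{proof}
We write $\gtrsim$ for an inequality up to an absolute constant.
Suppose that $\Prob[|I|\leq z]\geq1/2$ with $z\leq1/10$.
By Proposition 3b, each of the numbers $na_j^2/t_j$ and $mb_j^2/t_j$ is at least $\ell/C_0$.
Taking $j=J$ gives $z\gtrsim\ell/m$.
Taking $j=2$, where $b_2\leq z+\delta$, gives $z+\delta\gtrsim\sqrt{\ell/m}$.
If $\delta\leq2z$, it follows that $z\gtrsim\sqrt{\ell/m}\gtrsim z_*$.

If $\delta>2z$, then $\delta\gtrsim\sqrt{\ell/m}$.
At a point where $|F-G|=\delta\leq1/2$ we have $g_z=z$ and $\min(F,1-F)+\min(G,1-G)\geq\delta$.
That point therefore lies in a shell of $F$ or of $G$ with $t_j\geq\delta/4$ and $j\leq J$.
So $4nz^2/\delta\geq\ell/C_0$, whence $z\gtrsim\ell^{3/4}n^{-1/2}m^{-1/4}$.
In both cases $z\gtrsim z_*$, which proves the first claim.

For the second, take the pair of Eq.~\eqref{pair} with $\delta:=C\sqrt{\ell/m}$, and let $z:=Cz_*$.
Once $C$ is fixed, a small $c$ ensures that $\delta\leq1/2$ and $z\leq1/10$.
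For this pair $g_z\geq\min(G,\delta)$ everywhere, $g_z\geq\delta-F$ where $F<\delta$, and $g_z\geq\delta$ where $F>\delta$.
Hence $b_j\geq\min(t_j,\delta)$ for all $j$.
Likewise $a_j\geq\min(t_j,\delta)$, except for at most two indices with $\delta/4<t_j\leq\delta$, where $a_j\geq\min(t_j,z)$. Thus
\begin{align*}
\Psi_\lambda(z)\ \leq\ 2\sum_{j=2}^J\big(e^{-\lambda mt_j}+e^{-\lambda m\delta^2/t_j}\big)+2e^{-\lambda nz^2/\delta}.
\end{align*}
Here $mt_j\geq2^{J-j-1}C\ell$, $m\delta^2/t_j=2^jC^2\ell$ and $nz^2/\delta\geq C\ell$.
So $\Psi_{c_1}(z)\leq\alpha$ for a large absolute $C$, and Proposition 3a applies.
\end{proof}

Our last result shows that the sum over scales in Eq.~\eqref{Psi} is essential.

\begin{p4}
Let $n=m$ and fix $\alpha\leq1/10$.
There are continuous pairs $(F,G)$, depending on $n$, and numbers $z_n=n^{-3/4+o(1)}$ with the following properties.
\begin{enumerate}
\item[(i)] Each continuous pair whose distance differs from $\delta$ by more than $z_n$ can be distinguished from $(F,G)$ by a test whose two error probabilities tend to zero, uniformly over such pairs.
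\item[(ii)] For each $\varepsilon>0$ and all large $n$, every valid interval has $\Prob[|I|\leq n^{-1/2-\varepsilon}]<1/2$ at $(F,G)$.
\end{enumerate}
\end{p4}
\begin{proof}
Let $\delta:=n^{-1/2}(\log\log n)^{1/4}$ and $z_n:=\delta^{3/2}$.
Put $F(x):=\delta(1+x)$ and $G(x):=0$ on $[-1,0]$, and
\begin{align*}
F(x):=\delta+(1-\delta)x,\qquad G(x):=(1-\delta)x+\delta\sqrt x\qquad\text{on }[0,1].
\end{align*}
Then $d(F,G)=\delta$, and $g_z(x)=z+\delta\sqrt x$ on $[0,1]$.
It follows that $g_{z_n}^2\geq\delta^2F\geq\delta^2G$ on the whole line.

For (i), let $(F',G')$ be such a pair.
By Lemma~\ref{stable} there is a point $x$ at which $s:=|F'(x)-F(x)|>g_{z_n}(x)/8$, or at which the same holds for $G$.
In the first case, decide according to whether $F_n(x)$ is closer to $F(x)$ or to $F'(x)$.
By Chebyshev's inequality, each error probability is at most
\begin{align*}
\frac{4(F(x)+s)}{ns^2}\ \leq\ \frac{256}{n\delta^2}+\frac{32}{nz_n}\ \to\ 0.
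\end{align*}
The second case is identical.

For (ii) we may assume that $\varepsilon<1/4$. Let $z:=n^{-1/2-\varepsilon}$, and let $n$ be large.
Each $j\geq2$ with $t_j\geq n^{-2\varepsilon}$ has $t_j>\delta>z$, and so $j<J$.
The point where $F=t_j$ lies in $[0,t_j]$, so $a_j\leq z+\delta\sqrt{t_j}\leq2\delta\sqrt{t_j}$. Hence
\begin{align*}
\Psi_{C_0}(z)\ \geq\ (2\varepsilon\log_2n-2)\exp\big(-4C_0\sqrt{\log\log n}\big)\ \to\ \infty,
\end{align*}
and Proposition 3b gives the result.
\end{proof}

\section{Conclusion}
The quickening reported by \citet{UP} is real, and it has a definite limit.
For equal sample sizes and $d(F,G)\leq1/2$, no knowledge of the pair can improve the exponent in Eq.~\eqref{UP} beyond $(2^{-2/3}+o(1))nz^{4/3}$ as $z\to0$ and $nz^{4/3}\to\infty$.
The size of $d(F,G)$ alone does not decide whether the convergence is fast.
What matters is how closely $|F-G|$ approaches its maximum at each scale of the two distributions, and at how many scales it does so.
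Inverting $\hat I$ gives a test of any hypothesis about $d(F,G)$, valid at all sample sizes, and Proposition 3b limits how precisely any valid method can locate that distance.
We have found the sharp constant only in Proposition 1.
The constants in Propositions 2, 3a and 3b are far too crude for practical use, and we do not know whether the factor $K$ can be brought close to 1.

\end{document}
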